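# Two Agents on a Single Machine: A Conditionally Optimal Factorial Bound and New W[1]-Hard Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents share a machine. The second agent owns $k$ jobs and bounds their total weighted completion time. Hermelin, Kubitza, Shabtay, Talmon and Woeginger proved fixed-parameter tractability in $k$ when the first agent has the same criterion and either unit weights or unit processing times. They solve one integer program for each of $k!$ job orders, and ask whether this can be improved. We extend their algorithm to agreeable jobs, with running time $k!\,2^{O(k)}|I|^{O(1)}$ on inputs of length $|I|$, and prove matching conditional lower bounds in both of their cases. Time $2^{o(k\log k)}|I|^{O(1)}$ would imply FPT = W[1]. Time $(k!)^{1-\varepsilon}|I|^{O(1)}$ would refute both the Strong Exponential Time Hypothesis and the hyperclique hypothesis. The problem becomes W[1]-hard once the first agent has two weights or two processing times. We also settle the two cases left open in their classification. If the first agent's criterion is the number of tardy jobs or the weighted number of just-in-time jobs, the problem is W[1]-hard, even when the second agent's jobs are identical.

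## 1 Introduction

In two-agent scheduling, each agent judges a common schedule by the completion times of its own jobs. The task is to find a schedule that both agents accept. For many pairs of criteria this is NP-hard, so it is natural to ask what happens when one agent has few jobs.

Hermelin, Kubitza, Shabtay, Talmon and Woeginger [9] took the number $k$ of jobs of agent 2 as a parameter and classified most combinations of three standard criteria. Their central algorithmic results concern two agents who both bound their total weighted completion time. This problem is NP-hard for $k=1$. It is fixed-parameter tractable (FPT) if agent 1 has unit weights or unit processing times [9, Theorems 2 and 3]. Both algorithms try all $k!$ orders of the jobs of agent 2 and solve a mixed integer linear program (MILP) with $k$ integer variables for each.

Their paper ends with three questions. In each of them, agent 2 bounds its total weighted completion time.

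1. Is the problem FPT when agent 1 bounds its number of tardy jobs?
2. Is it FPT when the criterion of agent 1 is the weighted number of just-in-time jobs?
3. Can the two MILP-based algorithms be made faster, or purely combinatorial?

Such MILPs can now be solved in single-exponential time [16], so the enumeration of orders is the only superexponential step left. In many sequencing problems, dynamic programming over subsets removes this step. We show that here it cannot be removed, unless FPT = W[1].

### 1.1 Our contribution

Section 3 treats the case where both criteria are total weighted completion time. Call the jobs of agent 1 *agreeable* if they can be ordered with non-decreasing processing times and non-increasing weights. This covers both tractable cases of [9].

- For agreeable jobs the problem is solvable in $k!\,2^{O(k)}|I|^{O(1)}$ time (Theorem 1). This is a short extension of [9], combined with [16].
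- Our main result is that this bound is conditionally optimal, already for unit weights and already for unit processing times (Theorem 2 and Corollary 1). There is no $2^{o(k\log k)}|I|^{O(1)}$-time algorithm unless FPT = W[1]. For $\varepsilon>0$, there is no $(k!)^{1-\varepsilon}|I|^{O(1)}$-time algorithm if either the Strong Exponential Time Hypothesis (SETH) or the hyperclique hypothesis holds. Under either hypothesis, the best dependence on $k$ is therefore $(k!)^{1\pm o(1)}$.
- The problem is W[1]-hard if agent 1 has weights in $\{1,2\}$, and also if it has two distinct processing times (Theorem 3).

Sections 4 and 5 answer the first two questions. Both problems are W[1]-hard, even if the jobs of agent 2 are identical (Theorems 4 and 5). We also give an $n^{k+O(1)}$-time algorithm for the weighted just-in-time problem, where $n$ is the number of jobs of agent 1. For unit weights of agent 1, we improve the $O(k!\,k^2n^3)$ bound of [9, Theorem 8] to $O(3^kn^3)$ (Theorem 6).

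We do not settle whether the problems of the third question have purely combinatorial FPT algorithms.

### 1.2 Related work

Two-agent scheduling goes back to Baker and Smith [3] and Agnetis et al. [2]. Chen, Yuan and Gao [6] proved NP-hardness for total completion time against the number of tardy jobs, even when the jobs of the completion-time agent have equal length. Theorem 4 shows W[1]-hardness in the number of those jobs. Heeger, Hermelin and Shabtay [8] studied a related parameter, the number of jobs with a deadline. They proved W[1]-hardness for total weighted completion time and gave an FPT algorithm for the number of tardy jobs.

Lower bounds of the form $2^{\Omega(k\log k)}$ were developed by Lokshtanov, Marx and Saurabh [15]; see Kim and Gonçalves [12] for permutation problems. For running-time lower bounds based on FPT ≠ W[1], see Chen et al. [5] and Molter [17]. We know of no earlier superexponential lower bound for the problems studied here.

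Our reductions use several familiar devices. Setting weights equal to processing times makes a job order irrelevant, as in [9, Theorem 1]. Small perturbations of such weights appear, for example, in Bringmann, Dürr and Węgrzycki [4]. Using sums of squares to enforce many conditions at once appears in Abboud, Lewi and Williams [1]. The key step here is a gadget in which the order of the jobs performs multiplication, with almost every job of agent 2 carrying about $\log k$ bits.

## 2 Preliminaries

### 2.1 Scheduling notation and problem definitions

Agent 1 has $n$ jobs and agent 2 has $k\le n$ jobs, to be processed without preemption on one machine from time 0. Job $J_j^{(i)}$ of agent $i$ has processing time (or *length*) $p_j^{(i)}$, weight $w_j^{(i)}$ and, where relevant, due date $d_j^{(i)}$. These are positive integers written in binary. Jobs are listed individually, and $|I|$ is the input length.

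The completion time of $J_j^{(i)}$ is $C_j^{(i)}$. The job is *tardy* ($U_j^{(i)}=1$) if it completes after its due date, and *early* otherwise. It is *just-in-time*, or JIT ($E_j^{(i)}=1$), if it completes exactly at its due date. We study three problems:

$$
\begin{aligned}
\mathsf{CC}:&\quad 1\,\big|\,\textstyle\sum w_j^{(1)}C_j^{(1)}\le A_1,\ \sum w_j^{(2)}C_j^{(2)}\le A_2\,\big|\\
\mathsf{UC}:&\quad 1\,\big|\,\textstyle\sum U_j^{(1)}\le A_1,\ \sum w_j^{(2)}C_j^{(2)}\le A_2\,\big|\\
\mathsf{EC}:&\quad 1\,\big|\,\textstyle\sum w_j^{(1)}E_j^{(1)}\ge A_1,\ \sum w_j^{(2)}C_j^{(2)}\le A_2\,\big|
\end{aligned}
$$

Each asks for a *feasible* schedule, meaning one that meets both bounds. In $\mathsf{CC}$ we may assume there is no idle time, and we write $\mathrm{cost}_1,\mathrm{cost}_2$ for the two sums. By *Smith's rule* [19], a sequence of jobs minimizes total weighted completion time if and only if the ratios $p_j/w_j$ are non-decreasing.

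### 2.2 Basic concepts in parameterized complexity theory

A problem is FPT if it is solvable in $f(k)|I|^{O(1)}$ time for a computable $f$. A W[1]-hard problem, such as Clique [7], is not FPT unless FPT = W[1]. Logarithms are binary. As is customary, little-$o$ bounds in assumed running times are effective: the point from which $o(g)\le g/r$ is computable from $r$.

**Definition 1.** An instance of *$(\ell,q)$-CSP*, where $2\le q\le\ell$, has variables $v_1,\dots,v_\ell$ with domain $\{0,\dots,\nu-1\}$. For each set of $q$ variables it has a constraint, given as a set of allowed tuples. The question is whether some assignment satisfies all constraints.

Finding an $\ell$-clique in a $q$-uniform hypergraph on $\nu$ vertices is a special case. The *hyperclique hypothesis* [14] says that for $\ell>q\ge3$ and $\varepsilon>0$, this cannot be done in $O(\nu^{\ell-\varepsilon})$ time. *SETH* [10] says that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $N$ variables cannot be solved in $O(2^{(1-\varepsilon)N})$ time. The *Exponential Time Hypothesis* (ETH) says that for some $\delta>0$, 3-SAT cannot be solved in $O(2^{\delta N})$ time.

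**Definition 2.** In *$k$-Sum* we are given $k$ lists of non-negative integers and a target $z$. The question is whether one entry can be chosen from each list so that the chosen entries sum to $z$.

This problem is W[1]-hard in $k$ [7, 1]. Under ETH it has no $f(k)|I|^{o(k)}$-time algorithm [18].

We use the following theorem of Luo [16, Theorem 1.1]: feasibility of a rational MILP with $k$ integer variables, any number of real variables, and encoding length $L$ can be decided deterministically in $2^{O(k)}L^{O(1)}$ time. We also need a standard aggregation lemma.

**Lemma 1.** *Given an integer system $Mx=m$ in $k$ variables and an integer $Y\ge1$, one can compute in polynomial time a single integer equation $\sum_j b_jx_j=\beta$ with the same solutions in $\{0,\dots,Y\}^k$. If $M$ is non-negative and has no zero column, then all $b_j$ are positive.*

*Proof.* Let $\Lambda=1+\max_i(|m_i|+Y\sum_j|M_{ij}|)$. Multiply equation $i$ by $\Lambda^{i-1}$ and add the results. On the box, every residual $(Mx-m)_i$ has absolute value less than $\Lambda$. If the combined equation holds, the first non-zero residual would be divisible by $\Lambda$. So all residuals are zero. ∎

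## 3 Weighted Sum of Completion Times

We first give the algorithm for $\mathsf{CC}$ with agreeable jobs, and then the matching lower bound. Finally, we show that tractability does not extend to two weights or two processing times.

### 3.1 An FPT algorithm for agreeable jobs

Assume that $p_1^{(1)}\le\dots\le p_n^{(1)}$ and $w_1^{(1)}\ge\dots\ge w_n^{(1)}$.

**Lemma 2.** *If there is a feasible schedule, then there is one in which the jobs of agent 1 appear in index order.*

*Proof.* Suppose $i<i'$, but $J_{i'}^{(1)}$ completes at time $t$ and $J_i^{(1)}$ at time $t'>t$. Exchange the two jobs. No other job is delayed, $J_i^{(1)}$ now completes by $t$, and $J_{i'}^{(1)}$ completes at $t'$. Their contribution to $\mathrm{cost}_1$ changes by at most $(w_i^{(1)}-w_{i'}^{(1)})(t-t')\le0$. Each exchange reduces the number of inversions. ∎

Such a schedule is described by a pair $(x,\pi)$. Here $x_j$ is the number of jobs of agent 1 before $J_j^{(2)}$, and $\pi(j)$ is the rank of $J_j^{(2)}$ among the jobs of agent 2. The pairs that occur are exactly those in which $x\in\{0,\dots,n\}^k$ and the permutation $\pi$ *sorts* $x$, meaning that $\pi(i)<\pi(j)$ implies $x_i\le x_j$.

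Put $P(t)=\sum_{i\le t}p_i^{(1)}$, $W(t)=\sum_{i>t}w_i^{(1)}$ and $c_0=\sum_i w_i^{(1)}P(i)$. Then

$$
\mathrm{cost}_1=c_0+\sum_j p_j^{(2)}W(x_j),\qquad
\mathrm{cost}_2=\sum_j w_j^{(2)}\Big(P(x_j)+\sum_{i:\pi(i)\le\pi(j)}p_i^{(2)}\Big).\tag{1}
$$

Fix $\pi$. The requirement that $\pi$ sorts $x$ is a system of linear inequalities. Introduce real variables $y_j,y_j'$ with

$$
y_j\ge P(i)+(x_j-i)p_i^{(1)},\qquad y_j'\ge W(i)-(x_j-i)w_i^{(1)}\qquad(i=1,\dots,n).
$$

Both $P$ and $W$ have non-decreasing increments. So for $x_j\in\{0,\dots,n\}$ these inequalities say exactly that $y_j\ge P(x_j)$ and $y'_j\ge W(x_j)$. Substitute $y_j,y_j'$ into (1) and impose the two bounds. The resulting MILP has $k$ integer variables, and it is feasible if and only if some feasible schedule uses $\pi$. Trying every $\pi$ and applying [16] gives the following.

**Theorem 1.** *If the jobs of agent 1 are agreeable, then $\mathsf{CC}$ is solvable in $k!\,2^{O(k)}|I|^{O(1)}$ time.*

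With Kannan's version [11] of Lenstra's algorithm [13] in place of [16], the running time is $2^{O(k\log k)}|I|^{O(1)}$.

### 3.2 A factorial lower bound for unit weights and for unit processing times

We reduce $(\ell,q)$-CSP to $\mathsf{CC}$ with $k!\le\nu^{\ell+o(1)}$. Asymptotic statements refer to $\nu\to\infty$ with $\ell$ and $q$ fixed.

The reduction has three steps. First, we write the number of violated constraints as a sum of univariate convex functions, minus $\ell$ products. Second, we compute the products with linear equations and a sorting permutation. Third, we express all of this by the two scheduling bounds.

**Step 1: counting violations.** Let $R=\lceil\log\nu/(\log\log\nu)^2\rceil$. Enlarge the domain by a factor less than $R$, using values that occur in no allowed tuple, so that $\nu=R^d$ for an integer $d$. Then

$$
d=(1+o(1))\frac{\log\nu}{\log\log\nu},\qquad R=o(d).
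$$

Number the constraints $e=1,\dots,m$, where $m=\binom{\ell}{q}$. For a constraint $e$ on $v_{a_1},\dots,v_{a_q}$, let $o_e=e\nu^q$ and

$$
Z_e=o_e+\sum_{i=1}^q\nu^{i-1}v_{a_i}=o_e+\sum_{a=1}^{\ell}\theta_{ea}v_a,
$$

where the second equality defines the coefficients $\theta_{ea}$. The value of $Z_e$ determines both $e$ and the tuple. Set $\chi(Z)=1$ if $Z$ encodes a forbidden tuple in this way, and $\chi(Z)=0$ for every other integer $Z$.

Define the affine forms $y_a=\sum_e\theta_{ea}(Z_e+o_e)$ in $v_1,\dots,v_\ell$. Since $Z_e^2-o_e^2=(Z_e-o_e)(Z_e+o_e)$, the number of violated constraints is

$$
\mathrm{viol}(v)=\sum_e\big(Z_e^2+\chi(Z_e)\big)-\sum_a v_ay_a-\sum_e o_e^2.\tag{2}
$$

For every assignment we have $0\le y_a\le2m(m+1)\nu^{2q-1}$. Let $T=3(m+1)^2\nu^{2q+1}$. Then the numbers $Z_e$, $v_ay_a$ and $\alpha(1+\nu y_a)$, for $0\le\alpha<R$, all lie in $[0,T)$.

**Step 2: multiplying by sorting.** Set

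$$
k=\ell(d+2R+3)+m+1,\qquad X=k(\ell+1)T,\qquad n=4X+T.
$$

We use $k$ variables with values in $\{0,\dots,n\}$. They are written collectively as $x_1,\dots,x_k$ and are divided into blocks.

- Block $0$ contains $v_a$ and $\bar v_a$ for $a=1,\dots,\ell$.
- Block $a$, for $1\le a\le\ell$, contains the *digit variables* $z_{a,0},\dots,z_{a,d-1}$. For each $\alpha\in\{0,\dots,R-1\}$ it also contains a pair of *brackets* $\lambda_{a,\alpha},\mu_{a,\alpha}$.
- Block $\ell+1$ contains $u_1,\dots,u_\ell$, $t_1,\dots,t_m$ and a slack variable $s$.

We impose the following equations for all $a$, $\alpha$ and $e$. They are linear, because $\alpha$ is a constant in each of them.

$$v_a+\bar v_a=\nu-1,\tag{3}$$

$$\lambda_{a,\alpha}=\mu_{a,\alpha}=aT+\alpha(1+\nu y_a),\tag{4}$$

$$\sum_{i=0}^{d-1}R^i(z_{a,i}-aT)=v_a+\nu(4X-u_a),\tag{5}$$

$$t_e=4X+Z_e,\tag{6}$$

$$\sum_{j=1}^k x_j=V,\quad\text{where }V=(4\ell+4m+2)X.\tag{7}$$

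Define $F$ on $\{0,\dots,n\}$ by

$$
F(t)=\begin{cases}
0,&t\le4X-T,\\
t-(4X-T),&4X-T\le t\le4X,\\
T+Z^2+\chi(Z),&t=4X+Z,\ Z\ge0.
\end{cases}
$$

The increments of $F$ are first $0$, then $1$, and then $2Z-1+\chi(Z)-\chi(Z-1)$ for $Z=1,2,\dots$. The last expression lies in $[2Z-2,2Z]$ and equals $1$ for $Z=1$. Hence $F$ is non-negative, non-decreasing and convex. Let

$$
\kappa=(\ell+m)T+\sum_e o_e^2,\qquad f(x)=\sum_{j=1}^kF(x_j)-\kappa.
$$

If (3) and (6) hold and $u_a=4X-v_ay_a$ for all $a$, then (2) gives

$$
\sum_aF(u_a)+\sum_eF(t_e)=\kappa+\mathrm{viol}(v).\tag{8}
$$

For a permutation $\pi$, write $\pi(\xi)$ for the rank of the variable $\xi$, and put

$$
\Phi(\pi)=\sum_\xi\mathrm{block}(\xi)\,\pi(\xi),\qquad
\Psi(\pi)=\sum_{a,\alpha}\big(\pi(\mu_{a,\alpha})-\pi(\lambda_{a,\alpha})\big).
$$

By the rearrangement inequality, $\Phi$ attains its maximum $\Phi^*$ exactly when $\pi$ lists the blocks in increasing order. Define

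$$
g(\pi)=(\kappa+1)\Big(k^2\big(\Phi^*-\Phi(\pi)\big)+\ell(R+d)-\Psi(\pi)\Big).
$$

This has the form $g(\pi)=\tau-\sum_j\rho_j\pi(j)$ for integers $\tau,\rho_1,\dots,\rho_k$.

Call $(x,\pi)$ *admissible* if $x\in\{0,\dots,n\}^k$ satisfies (3)–(7) and $\pi$ sorts $x$.

**Lemma 3.** *If the CSP instance is satisfiable, then some admissible pair has $f(x)=g(\pi)=0$. If some admissible pair has $f(x)+g(\pi)\le0$, then the CSP instance is satisfiable.*

*Proof.* Let $v$ be a satisfying assignment, and write $v_a=\sum_iR^i\alpha_{a,i}$ in base $R$. Set

$$
z_{a,i}=aT+\alpha_{a,i}(1+\nu y_a),\qquad u_a=4X-v_ay_a.
$$

Then (5) holds. Define the remaining variables by (3), (4), (6) and (7).

For $0\le a\le\ell$, the values in block $a$ lie in $[aT,(a+1)T)$. The sum of all variables other than $s$ differs from $4(\ell+m)X$ by less than $k(\ell+1)T=X$, so $X<s<3X$. Thus all values lie in $\{0,\dots,n\}$, and the blocks occupy increasing ranges. Moreover, $F$ vanishes on every variable except possibly the $u_a$ and $t_e$. By (8), $f(x)=0$.

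Sort the variables, breaking ties so that a $\lambda$-bracket comes first and a $\mu$-bracket last. Then $\Phi=\Phi^*$. Different pairs of brackets have different values. So each of the $\ell R$ pairs encloses exactly the digit variables of its value, and each of the $\ell d$ digit variables is enclosed once. Hence $\Psi=\ell(R+d)$ and $g(\pi)=0$.

Conversely, let $(x,\pi)$ be admissible with $f(x)+g(\pi)\le0$. Since $f(x)\ge-\kappa$ and $g(\pi)$ is a multiple of $\kappa+1$, we have $g(\pi)\le0$. As $\Psi\le k^2$, this forces $\Phi=\Phi^*$ and $\Psi\ge\ell(R+d)$. In particular, each block is contiguous in $\pi$.

Say that a pair of brackets *encloses* a variable ranked after its $\lambda$ and before its $\mu$. A variable enclosed by the pair $(a,\alpha)$ belongs to block $a$. Because $\pi$ sorts $x$, its value is $aT+\alpha(1+\nu y_a)$. These values are distinct for distinct $\alpha$, since $y_a\ge0$. Therefore only digit variables can be enclosed, each by at most one pair.

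A pair contributes to $\Psi$ at most one plus the number of variables it encloses. It follows that $\Psi=\ell(R+d)$ and that every digit variable is enclosed. Thus $g(\pi)=0$ and $f(x)\le0$.

We can now write $z_{a,i}=aT+\alpha_{a,i}(1+\nu y_a)$ with $0\le\alpha_{a,i}<R$. Put $v_a^*=\sum_iR^i\alpha_{a,i}$. Equation (5) becomes

$$
v_a^*(1+\nu y_a)=v_a+\nu(4X-u_a).
$$

Both $v_a^*$ and $v_a$ lie in $[0,\nu)$, the latter by (3). Reducing modulo $\nu$ gives $v_a^*=v_a$, and hence $u_a=4X-v_ay_a$. By (8) and $F\ge0$, we obtain $\mathrm{viol}(v)\le f(x)\le0$. ∎

**Step 3: the scheduling instance.**

**Lemma 4.** *In $\nu^{2q+1+o(1)}$ time one can construct an instance of $\mathsf{CC}$, with $n$ and $k$ as above, that is feasible if and only if the CSP instance is satisfiable. The jobs of agent 1 can be required to have unit weights or, alternatively, unit processing times.*

*Proof.* Use Lemma 1 to replace (3)–(6) by one equation $\sum_jb_jx_j=\beta$ on $\{0,\dots,n\}^k$. Let

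$$
D=|\beta|+\kappa+|\tau|+kn+F(n)+\sum_j(|b_j|+|\rho_j|),\qquad H=9D^2,\qquad L=H^2.
$$

Put

$$
\bar p_j=H+b_j,\qquad B=HV+\beta,\qquad Q=\sum_{i\le j}\bar p_i\bar p_j,\qquad h(x)=\sum_j\bar p_jx_j-B.
$$

Then $h(x)=H(\sum_jx_j-V)+(\sum_jb_jx_j-\beta)$, and the second term has absolute value at most $D^2<H$. So $h(x)=0$ if and only if (3)–(7) hold.

For every $x\in\{0,\dots,n\}^k$ and every $\pi$, we have $|f|,|g|\le D^2$. Writing $S_j=\sum_{i:\pi(i)\le\pi(j)}\bar p_i$, we also have

$$
\sum_j\bar p_jS_j=Q,\qquad
\sum_j\bar p_jF(x_j)=H(f+\kappa)+r_1,\qquad
\sum_j\rho_jS_j=H(\tau-g)+r_2,\tag{9}
$$

where $|r_1|,|r_2|\le D^2$.

In both constructions below, all lengths and weights are positive. The jobs of agent 1 are agreeable because $F$ is convex. By Lemma 2 it suffices to consider schedules $(x,\pi)$, whose costs are given by (1).

*Unit weights.* Set

$$
w_i^{(1)}=1,\quad p_i^{(1)}=L+F(i)-F(i-1),\qquad p_j^{(2)}=L\bar p_j,\quad w_j^{(2)}=L\bar p_j-\rho_j.
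$$

Then $P(t)=Lt+F(t)$ and $W(t)=n-t$. By (1) and (9),

$$
\mathrm{cost}_1=c_1-Lh,\qquad \mathrm{cost}_2=c_2+L\big(Lh+H(f+g)+r\big).
$$

Here $c_1=c_0+L(n\sum_j\bar p_j-B)$ and $c_2=L^2(B+Q)+LH(\kappa-\tau)$ do not depend on the schedule. The remainder is $r=r_1-r_2-\sum_j\rho_jP(x_j)/L$, so $|r|\le3D^2=H/3$.

Set $A_1=c_1$ and $A_2=c_2+LH/3$. The first bound says that $h\ge0$. Since $L>2HD^2+2H/3$, the second bound fails whenever $h\ge1$. When $h=0$, it holds exactly when the integer $f+g$ is at most $0$. So the feasible schedules are exactly the admissible pairs with $f+g\le0$.

*Unit processing times.* Set

$$
p_i^{(1)}=1,\quad w_i^{(1)}=L-F(i)+F(i-1),\qquad p_j^{(2)}=\bar p_j,\quad w_j^{(2)}=L\bar p_j-\rho_j.
$$

Then $P(t)=t$ and $W(t)=L(n-t)+F(t)-F(n)$. Therefore

$$
\mathrm{cost}_1=c_1'-Lh+Hf+r_1,\qquad \mathrm{cost}_2=c_2'+Lh+Hg+r'.
$$

Here $c_1'=c_0+(Ln-F(n))\sum_j\bar p_j-LB+H\kappa$ and $c_2'=L(B+Q)-H\tau$. The remainder $r'=-r_2-\sum_j\rho_jx_j$ satisfies $|r'|\le H/3$.

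Set $A_1=c_1'+H/3$ and $A_2=c_2'+H/3$. The first bound excludes $h\le-1$, and the second excludes $h\ge1$. When $h=0$, the bounds say that $f\le0$ and $g\le0$. So the feasible schedules are exactly the admissible pairs with $f\le0$ and $g\le0$.

In both cases, Lemma 3 gives the required equivalence. (If a computed bound is not positive, we already know that the answer is no.) Finally, $n=\nu^{2q+1+o(1)}$ and every number has $(\log\nu)^{O(1)}$ bits, which gives the running time. ∎

We have $k=(1+o(1))\,\ell\log\nu/\log\log\nu$, and hence

$$
\log k!\le k\log k=(1+o(1))\,\ell\log\nu.\tag{10}
$$

Together with Lemma 4, this proves our main theorem.

**Theorem 2.** *Let $\gamma>0$ and $c\ge1$. Suppose that $\mathsf{CC}$ is solvable in $O((k!)^\gamma|I|^c)$ time when agent 1 has unit weights, or that it is so solvable when agent 1 has unit processing times. Then for all fixed $2\le q\le\ell$, the $(\ell,q)$-CSP problem is solvable in $\nu^{\gamma\ell+c(2q+1)+o(1)}$ time.*

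**Corollary 1.** *Restrict $\mathsf{CC}$ either to unit weights for agent 1 or to unit processing times for agent 1.*

1. *There is no $2^{o(k\log k)}|I|^{O(1)}$-time algorithm unless FPT = W[1].*
2. *If there is a $(k!)^{1-\varepsilon}|I|^{O(1)}$-time algorithm for some $\varepsilon>0$, then both SETH and the hyperclique hypothesis fail.*

*Proof.* For part 1, suppose the running time is $2^{o(k\log k)}|I|^c$ with $c\ge1$. View $\ell$-Clique on $\nu$ vertices as $(\ell,2)$-CSP and apply Lemma 4. The construction is uniform in $\ell$, and $k$ tends to infinity with $\nu$.

Once $\nu$ exceeds a computable function of $\ell$, the construction takes at most $\nu^6$ time and $k\log k\le2\ell\log\nu$. By then the $o(k\log k)$ term is also at most $k\log k/(2\ell)$. So the instance is decided in $O(\nu^{6c+1})$ time. Smaller graphs are handled by brute force, in time depending only on $\ell$. Hence Clique is FPT.

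For part 2, we may assume $\varepsilon<1$. Let $c\ge1$ be the exponent of $|I|$. Fix any $q\ge3$ and choose $\ell\ge2c(2q+2)/\varepsilon$. By Theorem 2, $(\ell,q)$-CSP is solvable in $O(\nu^{(1-\varepsilon/2)\ell})$ time. This refutes the hyperclique hypothesis.

Given a $q$-CNF formula on $N$ variables, split its variables into $\ell$ groups and treat each group as one CSP variable, with $\nu=2^{\lceil N/\ell\rceil}$. Each clause meets at most $q$ groups, so we obtain an $(\ell,q)$-CSP instance in $\nu^qN^{O(1)}$ time. Thus $q$-SAT is solvable in $O(2^{(1-\varepsilon/2)N})$ time for every $q$, which refutes SETH. ∎

### 3.3 Intractability for two weights or two processing times

Theorem 1 applies when agent 1 has a single weight or a single processing time. We show that two values already make the problem hard.

**Lemma 5.** *The following problem is W[1]-hard in $k$. The input consists of integers $0=s_0<\dots<s_n=Y$ with all gaps $s_i-s_{i-1}$ in $\{1,2\}$, positive integers $b_1,\dots,b_k$, and an integer $\beta$. The question is whether $\sum_jb_jx_j=\beta$ has a solution with all $x_j\in\{s_0,\dots,s_n\}$.*

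*Proof.* Consider $\ell$-Clique on the vertex set $\{0,\dots,\nu-1\}$, and let $Y=2\nu^2+2\nu-1$. From $\{0,\dots,Y\}$, delete the number $Y-1-2\nu u-2v$ for every non-adjacent ordered pair $(u,v)$, including the pairs with $u=v$. The deleted numbers are even and lie in $[2\nu,Y-1]$. So the remaining set contains $Y$ and $0,\dots,\nu-1$, and its gaps are at most 2.

Over this set, consider the equations

$$
v_a+\bar v_a=\nu-1\quad(1\le a\le\ell),\qquad
e_{aa'}+2\nu v_a+2v_{a'}=Y-1\quad(1\le a<a'\le\ell).
$$

Their solutions correspond to the ordered $\ell$-cliques. Lemma 1 combines them into one equation with $k=2\ell+\binom\ell2$ positive coefficients. ∎

**Theorem 3.** *$\mathsf{CC}$ is W[1]-hard in $k$ when all weights of agent 1 lie in $\{1,2\}$. It is also W[1]-hard when agent 1 has at most two distinct processing times.*

*Proof.* Take an instance from Lemma 5. We may assume $0\le\beta\le Y\sum_jb_j$. Let

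$$
\delta_i=s_i-s_{i-1},\qquad H=1+nY\sum_jb_j,\qquad Q=\sum_{i\le j}b_ib_j.
$$

Agent 2 has $p_j^{(2)}=w_j^{(2)}=b_j$. In both constructions, the ratios $p_i^{(1)}/w_i^{(1)}$ will be strictly increasing in $i$. Let $c_0$ be the cost of the jobs of agent 1 when they are scheduled alone in index order.

Given a schedule, let $c_0+\Delta$ be the cost of these jobs when scheduled alone in the order that it uses. By Smith's rule, $\Delta\ge0$, with equality only for index order. Let $x_j$ be the sum of $\delta_i$ over the jobs of agent 1 that precede $J_j^{(2)}$, and put $h=\sum_jb_jx_j-\beta$. The instance of Lemma 5 has a solution exactly when some schedule has $\Delta=h=0$.

For the first claim, set $w_i^{(1)}=\delta_i$ and $p_i^{(1)}=\delta_i(H+i)$. The bounds are

$$
A_1=c_0+Y\sum_jb_j-\beta,\qquad A_2=Q+H\beta+H-1.
$$

Then $\mathrm{cost}_1=A_1+\Delta-h$ and $\mathrm{cost}_2=Q+H(\beta+h)+r$, where $0\le r<H$. A schedule is therefore feasible exactly when $\Delta\le h\le0$, that is, when $\Delta=h=0$.

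For the second claim, set $p_i^{(1)}=H\delta_i$ and $w_i^{(1)}=\delta_i(H-i)$. The bounds are

$$
A_1=c_0+H\Big(Y\sum_jb_j-\beta\Big),\qquad A_2=Q+H\beta.
$$

Now $\mathrm{cost}_2=A_2+Hh$ and $\mathrm{cost}_1=A_1+\Delta-Hh-r$, where $0\le r<H$. Since $\Delta$ is a non-negative multiple of $H$, both bounds hold exactly when $\Delta=h=0$. ∎

## 4 Weighted Number of Tardy Jobs

If agent 1 has weights, the problem is NP-hard even without a second agent. The open case is $\mathsf{UC}$, for which [9, Theorem 5] gives a $k!\,n^{O(k)}$-time algorithm. We first make the lists of a $k$-Sum instance almost evenly spaced.

**Lemma 6.** *An $\ell$-Sum instance can be transformed in polynomial time into an equivalent $k$-Sum instance with $k=\ell+1$ and the following form. For some integers $m$ and $M$, list $j$ has entries $a_{j,1},\dots,a_{j,m}$ with $tM\le a_{j,t}\le tM+M/10$, and the target satisfies $z\ge kM$.*

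*Proof.* Suppose that each list has at most $m_0$ entries, that the entries are at most $V\ge1$, and that the target is $z_0\le\ell V$. Extend each list to length $m=\ell m_0$ by repeating entries, and add a list of $m$ zeros. Let $M=10kV$. Add $tM$ to the $t$-th entry of every list, and set $z=z_0+(m+1)M$.

Reducing modulo $M$ turns a new solution into an old one. An old solution at positions $t_1,\dots,t_\ell\le m_0$ extends to a new one by choosing $t_k=m+1-\sum_{j\le\ell}t_j$, which lies in $\{1,\dots,m\}$. ∎

**Theorem 4.** *$\mathsf{UC}$ is W[1]-hard in $k$, even if the jobs of agent 2 have unit weights and equal processing times. Under ETH, this case has no $f(k)|I|^{o(k)}$-time algorithm.*

*Proof.* Start from an instance given by Lemma 6, and set

$$
L=k(m+1)M,\qquad\Gamma=(k+1)L,\qquad K=10k(k+1)\Gamma,\qquad h_j=2KM+j\Gamma.
$$

Every list entry is less than $L/k$. Agent 2 has $k$ jobs of length $L$ and weight 1.

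*The jobs of agent 1.* We list these jobs as $k$ consecutive *segments*, followed by one *final job*. Segment $j$ consists of filler 1, candidate 1, …, filler $m$, candidate $m$, and then three *buffers* of length $KM$.

Candidate $t$ has length $h_j+a_{j,t}$. This lies between $2KM$ and $2KM+(k+1)\Gamma\le2.1KM$. The fillers are chosen so that the jobs preceding candidate $t$ within segment $j$ have total length

$$
(3K+k-j)\,a_{j,t}-2KM.
$$

Thus filler 1 has length $(3K+k-j)a_{j,1}-2KM$. For $t>1$, filler $t$ has length $(3K+k-j)(a_{j,t}-a_{j,t-1})$ minus the length of candidate $t-1$. By Lemma 6, all filler lengths lie in $[0.6KM,\,1.5KM]$.

Let $S(J)$ be the total length of the listed jobs up to and including $J$. Let $B_j$ be the total length of the first $j$ segments, and let $\eta_j=\sum_{i\le j}(h_i-L)$, with $B_0=\eta_0=0$.

A filler or candidate $J$ in segment $j$ has due date $S(J)-\eta_{j-1}$. The buffers of segment $j$ have due date $B_j-\eta_j$. Since $0<h_j-L<3KM$, the due dates are positive and non-decreasing along the list. The bounds are

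$$
A_1=k,\qquad A_2=3Kz+\sum_{j=1}^k\big(B_{j-1}-\eta_{j-1}+L-2KM\big).
$$

As $z\ge kM$ and $B_j\ge\eta_j$, we have $A_2\ge z$. The final job has length $A_2$ and due date $B_k-\eta_k+A_2-z$, which is the largest due date.

Suppose that one candidate is selected in each segment, with list entries $a_1,\dots,a_k$. Let $P_j$ be the total length of the unselected jobs listed before the selected candidate of segment $j$. Then

$$
P_j+jL=B_{j-1}-\eta_{j-1}+L-2KM+(3K+k-j)a_j-\sum_{i<j}a_i.
$$

In the sum over $j$, each $a_j$ has coefficient $3K$. Hence

$$
\sum_{j=1}^k(P_j+jL)=A_2+3K\Big(\sum_ja_j-z\Big).\tag{11}
$$

*From a solution to a schedule.* Suppose $\sum_ja_j=z$. Process the jobs in list order, but replace each selected candidate by a job of agent 2, and put the selected candidates last.

In segment $j$, a job $J$ before the replacement completes by $S(J)-\eta_{j-1}$, and a job after it completes by $S(J)-\eta_j$. All these jobs are early. The final job completes exactly at its due date. So at most $k$ jobs are tardy. By (11), the cost of agent 2 is $A_2$.

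*From a schedule to a solution.* Consider a feasible schedule. The early jobs of the first $j$ segments complete by time $B_j-\eta_j$. So the tardy jobs of these segments have total length at least $\eta_j\ge2KMj$. Any $j-1$ jobs from the segments have total length at most $(j-1)(2KM+(k+1)\Gamma)<2KMj$. Thus the first $j$ segments contain at least $j$ tardy jobs.

It follows that exactly $k$ jobs are tardy and that the final job is early. Moreover, the $j$-th tardy job in list order lies in one of the first $j$ segments, so its length is less than $h_j+L/k$. Unless it is a candidate of segment $j$, its length is even less than $h_j-\Gamma+L/k$. If this happened for some $j$, the total tardy length would be less than $\sum_jh_j-\Gamma+L=\eta_k$, a contradiction. So the tardy jobs are one candidate from each segment. Select these candidates, and let $a_1,\dots,a_k$ be their entries.

Let $C_1<\dots<C_k$ be the completion times of agent 2. The filler listed just before the selected candidate of segment $j$ has due date

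$$
\bar d_j=P_j+(j-1)L+\sum_{i<j}a_i<P_j+jL.
$$

The early jobs listed up to and including this filler have total length $P_j$ and complete by $\bar d_j$. Counting also the first $j$ jobs of agent 2, we get $\max\{\bar d_j,C_j\}\ge P_j+jL$. Hence $C_j\ge P_j+jL$, and (11) yields $\sum_ja_j\le z$.

No job of agent 2 follows the final job, since it would complete after time $A_2$. So all early jobs and all jobs of agent 2 complete by the due date of the final job:

$$
B_k-\sum_j(h_j+a_j)+kL+A_2\le B_k-\eta_k+A_2-z.
$$

This says that $\sum_ja_j\ge z$, so the selected entries sum to $z$.

The reduction takes polynomial time and increases the parameter by one, which proves both claims. ∎

## 5 Weighted Number of Just-in-Time Jobs

Hermelin et al. [9] showed that $\mathsf{EC}$ is FPT when agent 1 has unit weights, and left the weighted case open.

### 5.1 Intractability of the weighted problem

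**Theorem 5.** *$\mathsf{EC}$ is W[1]-hard in $k$, even if all jobs of agent 2 have unit weights and unit processing times. Under ETH, this case has no $f(k)|I|^{o(k)}$-time algorithm.*

*Proof.* Take a $k$-Sum instance with target $z$. After adding 1 to every entry and $k$ to the target, we may assume that the entries lie in $\{1,\dots,V\}$. Let $T=2V+2$ and $H=kV+1$, and call $((j-1)T,jT]$ *window* $j$.

For each entry $a$ of list $j$, agent 1 has two jobs:

- a *left* job with length $2a$, due date $(j-1)T+2a$ and weight $2aH+a$;
- a *right* job with length $T-2a-1$, due date $jT$ and weight $(T-2a-1)H$.

Agent 2 has $k$ unit jobs. The bounds are

$$
A_1=kH(T-1)+z,\qquad A_2=2z+\sum_{j=1}^k\big((j-1)T+1\big).
$$

Suppose entries $a_1,\dots,a_k$ sum to $z$. In window $j$, process the left job of $a_j$, one job of agent 2, and the right job of $a_j$. Put all remaining jobs after time $kT$. Both bounds hold with equality.

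Conversely, consider a feasible schedule. Each window contains at most one left and one right JIT job. Left jobs have even length and right jobs have odd length, and each is shorter than $T-1$. Since $T$ is even, JIT jobs cover at most $T-1$ units of a window. Equality requires a left and a right job with the same value $a$.

If some window were covered less, the JIT weight would be at most $kH(T-1)-H+kV<A_1$. So each window $j$ determines an entry $a_j$ of list $j$, and the first bound gives $\sum_ja_j\ge z$.

The only time left free in window $j$ is the unit interval ending at $(j-1)T+2a_j+1$. The $j$-th job of agent 2 to finish cannot finish before that time. The second bound therefore gives $\sum_ja_j\le z$. ∎

### 5.2 Algorithms for the weighted and the unweighted problem

In a feasible schedule, keep a set of JIT jobs that meets the first bound, and move the other jobs of agent 1 to the end. Then shift the jobs of agent 2 to the left. They now form *runs* of consecutive jobs, each starting at time 0 or at the due date of a kept job. Each run can be ordered by Smith's rule.

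For arbitrary weights, try all assignments of the jobs of agent 2 to these at most $n+1$ possible starting times. Discard an assignment if its runs overlap or cost more than $A_2$. Otherwise, consider the intervals $(d_i^{(1)}-p_i^{(1)},d_i^{(1)}]$ that start at a non-negative time and avoid the runs. A maximum-weight disjoint family of them can be found in $O(n\log n)$ time. Accept if its weight is at least $A_1$.

Now let agent 1 have unit weights, so that we may assume $A_1\le n$. For a set $S$ of jobs of agent 2, let $p(S)$ and $w(S)$ be its total length and weight. Let $c(S)$ be its optimal cost when it starts at time 0. Introduce a dummy job $0$ with $d_0^{(1)}=0$.

Let $G(b,e,S)$ be the least cost for agent 2 of a partial schedule that consists of $S$ and $e$ JIT jobs, and that ends with the JIT job $b$. Set $G(0,0,\emptyset)=0$, and let all other entries with $b=0$ or $e=0$ be infinite. Splitting off the last run gives

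$$
G(b,e,S)=\min\Big\{G(a,e-1,S\setminus S')+d_a^{(1)}w(S')+c(S')\Big\}.
$$

The minimum is over all $a$ and $S'\subseteq S$ with $d_a^{(1)}+p(S')\le d_b^{(1)}-p_b^{(1)}$. The instance is feasible exactly when

$$
G(b,A_1,S)+d_b^{(1)}w(\bar S)+c(\bar S)\le A_2
$$

for some $b$ and $S$, where $\bar S$ is the set of remaining jobs of agent 2. There are $3^k$ pairs $S'\subseteq S$ and $O(n^3)$ triples $(a,b,e)$. We obtain the following.

**Theorem 6.** *$\mathsf{EC}$ is solvable with $O((n+1)^k\,n\log n)$ arithmetic operations. If agent 1 has unit weights, $O(3^kn^3)$ operations suffice.*

## 6 Conclusions and Open Problems

The table summarizes our results. In every row, agent 2 bounds its total weighted completion time. Polynomial factors in $|I|$ are omitted.

| Agent 1 | Known from [9] | This paper |
|---|---|---|
| $\sum w_jC_j$, unit weights or unit lengths | FPT, using $k!$ MILPs | Not $2^{o(k\log k)}$ unless FPT = W[1]; not $(k!)^{1-\varepsilon}$ under SETH or the hyperclique hypothesis (Cor. 1) |
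| $\sum w_jC_j$, agreeable jobs | – | $k!\,2^{O(k)}$ (Th. 1) |
| $\sum w_jC_j$, two weights or two lengths | – | W[1]-hard (Th. 3) |
| $\sum U_j$ | $k!\,n^{O(k)}$; FPT open | W[1]-hard (Th. 4) |
| $\sum w_jE_j$ | Open | W[1]-hard (Th. 5); $(n+1)^k$ (Th. 6) |
| $\sum E_j$ | $k!$ | $3^k$ (Th. 6) |

Two questions remain.

1. Does $\mathsf{CC}$ with agreeable jobs have an FPT algorithm that avoids integer programming? Corollary 1 limits the speed of such an algorithm but does not exclude it.
2. In our factorial lower bound, $n$ is superpolynomial in $k$. What is the best dependence on $k$ when $n$ is bounded by a fixed polynomial in $k$?
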